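# Minimax Density Deconvolution for a Diffusion Observed with Laplace-Type Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the model $Y_i=X_{i\Delta}+\epsilon_i$, $i=1,\dots,n$. Here $X$ is a stationary one-dimensional diffusion with unit diffusion coefficient and an unknown bounded confining drift, and the errors are i.i.d. with known density. The aim is to estimate the invariant density, of Hölder smoothness $s$, in mean integrated squared error on $[0,1]$. For Laplace errors, the theory of deconvolution under mixing gives the i.i.d. rate $n^{-2s/(2s+5)}$. We prove that, for $s\ge4$ and $\Delta=n^{-\theta}$ with $0\le\theta<1$, the minimax rate is
$$(n\Delta)^{-1}+(n\Delta^{-1/4})^{-2s/(2s+5)}.$$
Thus the i.i.d. rate cannot be improved at a fixed step, while the best polynomial step improves it to $n^{-2s/(2s+4)}$. A weighted wavelet estimator attains the bound with no logarithmic loss. For Laplace-type errors of integer order $\delta\ge2$, we obtain the minimax rate $(n\Delta^{-1/4})^{-2s/(2s+2\delta+1)}$ when $s\ge\delta+2$ and $\theta<2/(s+\delta)$.

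**Keywords:** Additive Noise, Deconvolution, Diffusion, Minimax Lower Bound, Wavelet

## 1. Introduction

In the additive noise model one observes $Y_i=X_i+\epsilon_i$ and wants the density $f$ of the $X_i$. Suppose that $f$ has smoothness $s$ and that the Fourier transform of the error density decays like $|t|^{-\delta}$. The classical rate for independent data is then $n^{-2s/(2s+2\delta+1)}$ (Carroll and Hall [1], Fan [2]), and wavelet estimators attain it (Pensky and Vidakovic [3], Fan and Koo [4]).

Work on dependent data has mainly asked when this rate survives; see Masry [5], Comte, Dedecker and Taupin [6], and Kulik [7]. Hosseinioun [8] gives it for a linear wavelet estimator under strong, ρ- and β-mixing, and regards it as the best possible.

The physical example in [8] is total internal reflection microscopy, in which the position of a Brownian particle is recorded with additive noise (Odiachi and Prieve [9]). The simplest model of such an experiment is
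$$Y_i=X_{i\Delta}+\epsilon_i\quad(1\le i\le n),\qquad dX_t=b(X_t)\,dt+dW_t, \tag{1}$$
where $X$ is stationary with density $f$, and the errors are i.i.d. with density $g$ and independent of $X$. Here dependence carries information: neighbouring observations locate the particle, and the transition law is determined by $f$. Lower bounds for independent data therefore do not apply.

In this paper we determine how far the rate of [8] can be improved in model (1). Under the conditions of Proposition 4.2, dependence multiplies the effective sample size by $\Delta^{-1/4}$, and by no more. For Laplace noise, the example used in [8], and $s\ge4$, we find the minimax rate for every step $\Delta=n^{-\theta}$, $0\le\theta<1$.

Section 2 contains the assumptions and the estimator, and Section 3 the upper and lower bounds. Section 4 derives the minimax rates. Proofs are in Section 5.

## 2. Estimation Procedure

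Write $\tilde u(t)=\int u(x)e^{-itx}dx$. Throughout,
$$n\ge8,\qquad 1/n\le\Delta\le1,\qquad T=n\Delta,\qquad \ell=\Delta^{1/4}.$$
Let $\delta\ge2$ be an integer. We use assumption (A) for the upper bound and (B) for the lower bound, and call the noise *Laplace-type of order $\delta$* if both hold.

**(A)** The density $g$ is bounded, has mean zero and finite moments of all orders, and $|\tilde g(t)|\ge c(1+t^2)^{-\delta/2}$.

**(B)** The density $g$ is positive and $\delta-2$ times continuously differentiable. On $\mathbb R\setminus\{0\}$, $\log g$ is smooth and each of its derivatives of order at least one is bounded.

The Laplace density $\frac12e^{-|x|}$ satisfies both with $\delta=2$. A sum of $k$ independent Laplace variables satisfies both with $\delta=2k$.

For $s=k+\alpha$ with $k$ an integer and $0<\alpha\le1$, let $\|u\|_{C^s}$ be the sum of the sup norms of $u,\dots,u^{(k)}$ and the $\alpha$-Hölder seminorm of $u^{(k)}$. The invariant density in (1) is $f=e^{2V}$ with $V'=b$. For $s>2$, let $\mathcal F_s(M)$ be the set of such densities with
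$$\|b\|_{C^{s-1}}\le M,\qquad b(x)\operatorname{sign}(x)\le-1/M\quad\text{for }|x|\ge M .$$
Since $f'=2bf$ and $\int f=1$, the norm $\|f\|_{C^s}$ is bounded on this class.

Let $\phi,\psi$ be Meyer wavelets in the Schwartz class [10], with $\phi_{jk}(x)=2^{j/2}\phi(2^jx-k)$ and $\psi_{jk}(x)=2^{j/2}\psi(2^jx-k)$. They are band-limited, and $\tilde\psi=0$ on $[-2\pi/3,2\pi/3]$. Put
$$(Hu)(y)=\frac1{2\pi}\int e^{ity}\frac{\tilde u(t)}{\tilde g(-t)}\,dt .$$
Then $E(H\psi_{jk})(x+\epsilon_1)=\psi_{jk}(x)$ and $\|H\psi_{jk}\|_2\le C2^{j\delta}$, and likewise for $\phi$.

The usual linear estimator averages $(H\psi_{jk})(Y_i)$ over all $i$. Most of its variance comes from times at which the particle is far from $x_{jk}=k2^{-j}$ but the noise has carried $Y_i$ there. We detect these times with the local average
$$Z_i=\frac1N\sum_{l=1}^NY_{i+l},\qquad N=\lceil\Delta^{-1/2}\rceil ,$$
which estimates $X_{i\Delta}$ with an error of order $\ell$ and does not involve $\epsilon_i$.

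Fix an integer $p>s$ and a smooth even function $\kappa$, supported in $[-1,1]$, with $\int\kappa=1$ and $\int v^k\kappa(v)dv=0$ for $1\le k<p$. Define
$$\chi(u)=\int\kappa(v)e^{iuv}dv,\qquad \rho_j=\ell+2^{-j},\qquad r_j=\frac{2^{J-j}\rho_j}{c_*},\qquad \chi_{jk}(z)=\chi\Big(\frac{z-x_{jk}}{r_j}\Big).$$
The constant $c_*$ and a threshold $\Delta_0$ are given by Lemma 5.2. If $\Delta>\Delta_0$, we take $\chi_{jk}\equiv1$ instead. The estimator is
$$\hat f_J=\sum_{k\in\mathbb Z}\hat\alpha_k\phi_{0k}+\sum_{j=0}^{J-1}\sum_{k\in\mathbb Z}\hat\beta_{jk}\psi_{jk}, \tag{2}$$
where
$$\hat\alpha_k=\frac1{n-N}\sum_{i=1}^{n-N}(H\phi_{0k})(Y_i),\qquad \hat\beta_{jk}=\frac1{n-N}\sum_{i=1}^{n-N}(H\psi_{jk})(Y_i)\,\chi_{jk}(Z_i).$$

Without noise, the rate $1/T$ for a continuously observed diffusion is classical (Castellana and Leadbetter [11], Kutoyants [12]). Amorino and Gloter [13] study optimal rates under discrete sampling. The closest earlier work is that of Maillet and Szymanski [14], who obtain upper bounds for the invariant density from noisy high-frequency data, in any dimension, by applying a kernel estimator to pre-averaged observations. We know of no earlier matching bounds in the range where the noise affects the rate and $\Delta\to0$.

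Pre-averaging and the window length $\Delta^{-1/2}$ come from volatility estimation (Gloter and Jacod [15], Jacod et al. [16]). In (2) the averages only weight the raw observations. This is what allows the estimator to resolve scales much finer than $\ell$.

## 3. Optimality Results

Define the minimax risk and the critical frequency by
$$\mathcal R(n,\Delta)=\inf_{\hat f}\sup_{f\in\mathcal F_s(M)}E\int_0^1(\hat f-f)^2,\qquad m_*=(n/\ell)^{1/(2s+2\delta+1)} .$$
The infimum is over all estimators based on $Y_1,\dots,Y_n$. Constants never depend on $n$ or $\Delta$.

**Theorem 3.1.** *Assume (A) and $s>2$. For every $J\ge0$, with $m=2^J$,*
$$\sup_{f\in\mathcal F_s(M)}\ \sup_{x\in\mathbb R}E\big(\hat f_J(x)-f(x)\big)^2\le C\Big(m^{-2s}+\frac{\ell\,m^{2\delta+1}+m^{2\delta}}n+\frac1T\Big).$$

**Theorem 3.2.** *Assume (B), $s\ge\delta+2$ and $M\ge M_0(s)$. For every $\varepsilon>0$ there is $c>0$ such that*
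$$\mathcal R(n,\Delta)\ge c\Big(\frac1T+\max\{m_*,\,n^{\varepsilon}/\ell\}^{-2s}\Big).$$

The main step in Theorem 3.2 is Lemma 5.3. It bounds what noisy observations of a Brownian bridge reveal about a high frequency of its occupation measure. The smooth part of $g$ reveals almost nothing, and the singularity of $g$ at the origin gives a term linear in the number of observations.

The two theorems do not cover every case. The lower bound needs $s\ge\delta+2$ to control terms that are nonlinear in the drift. For $\delta>2$ we claim a match only in the range of Proposition 4.2. For $\delta=2$, steps that exceed $n^{-2/(s+2)}$ by a subpolynomial factor are settled only up to a factor $n^{o(1)}$.

## 4. Applications

In this section the noise is Laplace-type of order $\delta$, $s\ge\delta+2$ and $M\ge M_0(s)$. Each minimax rate is attained by (2) with a suitable $J$.

### 4.1. Application to a Fixed Sampling Step

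A fixed step is the mixing framework of [8].

**Proposition 4.1.** *For fixed $\Delta\in(0,1]$, the sequence $(Y_i)$ is geometrically ρ-mixing, and $\mathcal R(n,\Delta)\asymp n^{-2s/(2s+2\delta+1)}$.*

So the rate of [8] cannot be improved at a fixed step, even with full knowledge of the form of the dynamics.

### 4.2. Application to a Shrinking Sampling Step

**Proposition 4.2.** *Let $0\le\theta<2/(s+\delta)$. Uniformly in $n^{-\theta}\le\Delta\le1$,*
$$\mathcal R(n,\Delta)\asymp(n\Delta^{-1/4})^{-2s/(2s+2\delta+1)} .$$

In this range, stronger dependence between observations gives a smaller risk.

### 4.3. Application to Laplace Noise

**Proposition 4.3.** *Let $g$ be the Laplace density, $s\ge4$ and $0\le\theta<1$. Then*
$$\mathcal R(n,n^{-\theta})\asymp\begin{cases}n^{-(1+\theta/4)\,2s/(2s+5)},&\theta\le 2/(s+2),\\[2pt] n^{-(1-\theta)},&\theta\ge 2/(s+2).\end{cases}$$
*The best of these rates is $n^{-2s/(2s+4)}$, at $\theta=2/(s+2)$. Moreover, for every $\varepsilon>0$,*
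$$\inf_{1/n\le\Delta\le1}\mathcal R(n,\Delta)\ge c_\varepsilon\, n^{-2s/(2s+4)-\varepsilon}.$$

## 5. Proofs

We extend $X$ and the errors to all times. Constants $C,c$ may change from line to line and are uniform over $\mathcal F_s(M)$. The first lemma is a form of the $H^{-1}$ variance bound of Kipnis and Varadhan [17].

**Lemma 5.1.** *Let $h$ be a positive multiple of $\Delta$ and $L\ge1$ an integer. Let $F_0$ be a square integrable function of the path on $[0,Lh]$ and of the errors attached to that interval, and let $F_j$ be its shift by time $jh$. Put*
$$\mathcal N(F_0)=E\big[|F_0|\,\big(f(X_0)^{-1/2}+f(X_{Lh})^{-1/2}\big)\big].$$
*Then, for every $k\ge1$,*
$$\operatorname{Var}\Big(\sum_{j=1}^kF_j\Big)\le Ck\Big(L\,EF_0^2+h^{-1}\min\{EF_0^2,\ \mathcal N(F_0)^2\}\Big).$$

**Proof.** The semigroup $P_t$ of $X$ is self-adjoint in $L^2(f)$, with Dirichlet form $\mathcal E(u)=\frac12\int u'^2f$. We have $\int_x^\infty f\le Cf(x)$ for $x\ge0$, and similarly on the left. Integration by parts gives
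$$\int(u-u(0))^2f\le C\int|u-u(0)|\,|u'|f .$$
Hence, whenever $\int uf=0$,
$$\int u^2f\le C\mathcal E(u),\qquad \sup_y f(y)u(y)^2\le\int|(fu^2)'|\le C\mathcal E(u). \tag{3}$$

Lags up to $L$ contribute at most $CkL\,EF_0^2$. Define $u_0(X_0)=E[F_0|X_0]-EF_0$ and $u_1(X_{Lh})=E[F_0|X_{Lh}]-EF_0$. For $j\ge1$, the Markov property gives $\operatorname{Cov}(F_0,F_{L+j})=\langle u_1,P_{jh}u_0\rangle_f$. Since $\sum_{j\ge1}e^{-jh\mu}\le(h\mu)^{-1}$, the spectral theorem yields
$$\sum_{j\ge1}|\operatorname{Cov}(F_0,F_{L+j})|\le h^{-1}\|u_0\|_{-1}\|u_1\|_{-1},$$
where $\|u_i\|_{-1}=\sup\{\langle u_i,u\rangle_f:\int uf=0,\ \mathcal E(u)\le1\}$. By (3), both norms are at most $C\min\{(EF_0^2)^{1/2},\mathcal N(F_0)\}$. ∎

**Lemma 5.2.** *Let $\bar X=N^{-1}\sum_{i=1}^NX_{i\Delta}$ and $w_z(y)=E[e^{iz(\bar X-y)}\,|\,X_0=y]$. There are $\Delta_0,c_*\in(0,1/2]$, depending only on $s$ and $M$, such that*
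$$\|\partial_z^kw_z\|_{C^s}\le C_k\ell^k\qquad\text{for }\Delta\le\Delta_0,\ |z|\le c_*/\ell,\ k\ge0 .$$

**Proof.** The map $z\mapsto w_z(y)$ is entire. By Cauchy's formula, it suffices to bound $\|w_z\|_{C^s}$ for complex $|z|\le2c_*/\ell$.

Put $\tau=N\Delta\le2\ell^2$. Then $\bar X-X_0=\int_0^\tau\gamma\,dX$ for a deterministic step function $0\le\gamma\le1$. Define
$$Q_{t,t'}u(y)=E\big[e^{iz\int_t^{t'}\gamma\,dW}\,u(y+W_{t'}-W_t)\big].$$
Let $d=t'-t$, and let $\bar\gamma$ be the mean of $\gamma$ on $[t,t']$. The operator $Q_{t,t'}$ integrates $u(y+v)$ against
$$(2\pi d)^{-1/2}\exp\Big(-\frac{v^2}{2d}+iz\bar\gamma v-\frac{z^2}2\int_t^{t'}(\gamma-\bar\gamma)^2\Big).$$
As $|z|^2d\le2$, this kernel has $L^1$ norm at most $C$, and its derivative has $L^1$ norm at most $Cd^{-1/2}$. Thus $\|Q_{t,t'}u\|_{C^s}\le Cd^{-1/2}\|u\|_{C^{s-1}}$.

Consider the equation
$$u_t=Q_{t,\tau}1+\int_t^\tau Q_{t,t'}\big[b\,(\partial_y+iz\gamma(t'))u_{t'}\big]\,dt' .$$
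In the norm $\sup_t\|u_t\|_{C^s}$, its linear part is bounded by $C\sqrt\tau(1+|z|)\le C(\ell+c_*)$. This is at most $1/2$ for small $\Delta_0$ and $c_*$. So there is a solution with $\sup_t\|u_t\|_{C^s}\le C$.

Since $s>2$, this is a classical solution, between the jumps of $\gamma$, of
$$\partial_tu+\tfrac12(\partial_y+iz\gamma)^2u+b\,(\partial_y+iz\gamma)u=0,\qquad u_\tau=1 .$$
By Itô's formula, $e^{iz\int_0^t\gamma\,dX}u_t(X_t)$ is a martingale. Hence $u_0=w_z$. ∎

**Proof of Theorem 3.1.** We repeatedly use $\sum_k(|\phi_{jk}(x)|+|\psi_{jk}(x)|)\le C2^{j/2}$. Suppose first that $\Delta\le\Delta_0$. With $\bar\epsilon=N^{-1}\sum_{i=1}^N\epsilon_i$, assumption (A) and the boundedness of $b$ give
$$E|\bar\epsilon|^k+E\big[|Z_0-X_0|^k\,\big|\,X_0\big]\le C_k\ell^k. \tag{4}$$

*Bias.* The $\hat\alpha_k$ are unbiased. Since $\epsilon_0$ is independent of $(X_0,Z_0)$,
$$E\hat\beta_{jk}=E[\psi_{jk}(X_0)\chi_{jk}(Z_0)]=\int\kappa(v)\,\Theta(v/r_j)\,dv,$$
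where
$$\Theta(z)=E[e^{iz\bar\epsilon}]\int\psi_{jk}(y)\,e^{iz(y-x_{jk})}f(y)w_z(y)\,dy .$$
Note that $\Theta(0)=\beta_{jk}:=\int f\psi_{jk}$.

Let $z$ be real with $|z|\le1/r_j$, so that $|z|\le c_*/\ell$ and $|z|2^{-j}\le1$. The $l$-th derivative in $z$ of $\psi_{jk}(y)e^{iz(y-x_{jk})}$ is
$$i^l2^{-jl}2^{j/2}\Psi(2^jy-k),\qquad \Psi(v)=v^le^{iz2^{-j}v}\psi(v).$$
The function $\Psi$ decays rapidly, uniformly in $z$, and $\tilde\Psi$ vanishes near zero. All its moments therefore vanish. By Taylor's formula, the integral of $2^{j/2}\Psi(2^j\cdot-k)$ against a function $u$ is at most $C2^{-j(s+1/2)}\|u\|_{C^s}$ in modulus.

Leibniz's rule, (4) and Lemma 5.2 now give $|\Theta^{(p)}(z)|\le C\rho_j^p2^{-j(s+1/2)}$. By the moment conditions on $\kappa$,
$$|E\hat\beta_{jk}-\beta_{jk}|\le C2^{-p(J-j)}2^{-j(s+1/2)} .$$
Also $|\beta_{jk}|\le C2^{-j(s+1/2)}$. Since $p>s$, summing over levels gives $|E\hat f_J(x)-f(x)|\le Cm^{-s}$.

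*Variance.* Write $\hat f_J(x)=(n-N)^{-1}\sum_i(F_i+D_i)$, where $F_i$ is the conditional expectation of the $i$-th summand given $X$ and $(\epsilon_l)_{l>i}$. The $D_i$ are centred and orthogonal. We have
$$\chi_{jk}(Z_0)^2\le C\Big(1+\frac{|X_0-x_{jk}|}{r_j}\Big)^{-2}\Big(1+\frac{|Z_0-X_0|}{r_j}\Big)^2,$$
so $E\chi_{jk}(Z_0)^2\le Cr_j$ by (4). Integrating first over $\epsilon_0$,
$$E\big[(H\psi_{jk})(Y_0)^2\chi_{jk}(Z_0)^2\big]\le C\|g\|_\infty2^{2j\delta}r_j .$$
Minkowski's inequality then gives
$$ED_0^2\le C\Big(1+\sum_{j<J}2^{j(\delta+1/2)}r_j^{1/2}\Big)^2\le C(\ell m^{2\delta+1}+m^{2\delta}).$$

Next, the multiresolution identity gives
$$F_0=\sum_k\phi_{Jk}(X_0)\phi_{Jk}(x)+\sum_{j<J}\sum_k\psi_{jk}(X_0)\big(\chi_{jk}(Z_0)-1\big)\psi_{jk}(x).$$
Hence $EF_0^2\le Cm$. We apply Lemma 5.1 with $h=\Delta$ and $L=N$. Use (4), the bound $|\chi(u)-1|\le C|u|$, and
$$f(X_{N\Delta})^{-1/2}\le f(X_0)^{-1/2}e^{M|X_{N\Delta}-X_0|}.$$
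Conditioning on $X_0$, we obtain
$$\mathcal N(\phi_{Jk}(X_0))\le C2^{-J/2},\qquad \mathcal N\big(\psi_{jk}(X_0)(\chi_{jk}(Z_0)-1)\big)\le C2^{-j/2}\rho_j/r_j .$$
Thus $\mathcal N(F_0)\le C(1+\sum_{j<J}2^{j-J})\le C$.

As $N\le n/2$, the average of the $F_i$ has variance at most $C(Nm/n+1/T)$. If $m\ge1/\ell$, then $Nm\le2\ell m^{2\delta+1}$. Otherwise $Nm/n\le2/T$. This proves the bound.

If $\Delta>\Delta_0$, all coefficients are unbiased and $\ell\asymp1$. The same argument applies with $E\chi_{jk}^2=1$. ∎

The next lemma combines the second-moment computation for mixtures (see Ingster and Suslina [18]) with Gaussian integration by parts. The latter has been used for diffusion likelihoods since Gobet [19].

**Lemma 5.3.** *Assume (B). There is $c_0\in(0,1]$ with the following property. Let $0<\lambda\le1$, let $L\ge0$ be an integer with $L\lambda^2\le c_0$, and let $t_1,\dots,t_L\in[0,1]$. Let $B$ be a standard Brownian bridge independent of the errors, and put $U=(\lambda B_{t_i}+\epsilon_i)_{i\le L}$.*

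*Let $K\ge2\delta$ be an integer, and let $\Phi$ be a real functional on $C[0,1]$ such that $|\partial_\gamma^k\Phi(u+\gamma e)|\le1$ for all $u$, all $\|e\|_\infty\le1$ and $0\le k\le K+3$. For real $z$ and real $\omega\ne0$, put*
$$A(\omega)=\omega^2\int_{1/3}^{2/3}e^{i\omega(tz+B_t)}\,dt .$$
*Then*
$$E\,\big|E[A(\omega)\Phi(B)\,|\,U]\big|^2\le C_K\big(|\omega|^{-K}+L\lambda^{2\delta-1}|\omega|^{-2\delta}\big). \tag{5}$$

**Proof.** *Step 1: separating the singularity.* Let $r$ be $\log g$ minus its Taylor polynomial of degree $\delta-2$ at zero. By (B), $|r^{(k)}(y)|\le C_k\lambda^{\delta-1-k}$ for $0<|y|\le\lambda$ and $k\ge0$. Take a smooth $0\le\kappa_0\le1$, supported in $[-1,1]$ and equal to one near zero, and define
$$\log\bar g(y)=\log g(y)-\kappa_0(y/\lambda)\big(r(y)+C_0\lambda^{\delta-1}\big).$$
Then $\bar g$ is smooth, $0<\bar g\le g$, and $\log\bar g$ is Lipschitz uniformly in $\lambda$. The density $g$ is bounded because $\log g$ is Lipschitz. Moreover,
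$$\lambda^k|\bar g^{(k)}(y)|\le C_k\,\bar g(y)\big(\lambda^k+\lambda\mathbf 1_{|y|\le\lambda}\big),\qquad k\ge1. \tag{6}$$

The difference has the form $g^\sharp=g-\bar g=\lambda^{\delta-1}h(\cdot/\lambda)$. Here $h$ is supported in $[-1,1]$ and is $\delta-2$ times continuously differentiable. Away from zero, each of its derivatives is bounded uniformly in $\lambda$.

*Step 2: the overlap kernel.* Write
$$R(x,x'):=\int\frac{g(y-\lambda x)\,g(y-\lambda x')}{\bar g(y)}\,dy=G(x,x')+G^\sharp(x,x'),$$
where $G^\sharp$ is the term with two factors $g^\sharp$. After a change of variables,
$$G=\int\frac{\bar g(y-\lambda x)\bar g(y-\lambda x')}{\bar g(y)}dy+\int g^\sharp(y)\Big[\frac{\bar g(y+\lambda x-\lambda x')}{\bar g(y+\lambda x)}+\frac{\bar g(y+\lambda x'-\lambda x)}{\bar g(y+\lambda x')}\Big]dy .$$

Let $\varrho=|x|+|x'|$. Since $\int g^\sharp\le C\lambda^2$, the second integral and all its derivatives are $O(\lambda^2e^{C\lambda\varrho})$. By (6), the same holds for the derivatives of order at least two of the first integral. At the origin, the first integral is at most one and its gradient vanishes. Taylor's formula therefore gives a constant $C'$ such that, with $\Lambda(\varrho)=\exp(C'\lambda^2(1+\varrho^2))$,
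$$0\le G\le\Lambda(\varrho),\qquad|\nabla^kG|\le C_k\lambda^2(1+\varrho)\Lambda(\varrho)\quad(k\ge1). \tag{7}$$

For the remaining term,
$$G^\sharp(x,x')=\lambda^{2\delta-1}\int\frac{h(v)\,h(v+x-x')}{\bar g(\lambda(v+x))}\,dv .$$
Apply Fourier inversion to $h(v+x-x')$. Both $\tilde h(\eta)$ and $\int h(v)e^{i\eta v}\bar g(\lambda(v+x))^{-1}dv$ decay like $(1+|\eta|)^{-\delta}$, by $\delta$ integrations by parts on each side of zero. The same is true of the $x$-derivatives of the latter. Let $\nu$ be the probability density proportional to $(1+|\eta|)^{-2\delta}$. We obtain
$$G^\sharp(x,x')=\lambda^{2\delta-1}\int e^{i\eta(x-x')}d(\eta,x)\,\nu(\eta)\,d\eta,\qquad|\partial_x^kd(\eta,x)|\le C_k\Lambda(\varrho). \tag{8}$$

*Step 3: three copies of the bridge.* Put $\pi(y,B)=\prod_ig(y_i-\lambda B_{t_i})$. The left side of (5) equals
$$\int\frac{|E[A\,\Phi\,\pi(y,B)]|^2}{E\,\pi(y,B)}\,dy .$$
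Let $B',B''$ be independent copies of $B$. By Jensen's inequality and $\bar g\le g$,
$$\frac1{E\pi(y,B)}\le E\prod_i\frac1{\bar g(y_i-\lambda B''_{t_i})}.$$
Write $x_i=B_{t_i}-B''_{t_i}$ and $x_i'=B'_{t_i}-B''_{t_i}$, and let $A'$ be $A$ computed from $B'$. The left side of (5) is then at most
$$E\Big[A\,\overline{A'}\,\Phi(B)\Phi(B')\prod_{i\le L}R(x_i,x_i')\Big]. \tag{9}$$

Let $\varrho_*=\|B\|_\infty+\|B'\|_\infty+2\|B''\|_\infty$, which has Gaussian tails. We have $\Lambda(\varrho_*)^L\le\exp(C'c_0(1+\varrho_*^2))$. Choose $c_0$ so small that this bound has a finite fourth moment and $C'c_0<1/4$. This justifies Fubini's theorem above and the integrations by parts below.

Expand the product in (9) according to the set $I$ of indices at which $G^\sharp$ is chosen, and insert (8). For fixed $I$ and $\eta=(\eta_i)_{i\in I}$, put
$$F=\Phi(B)\Phi(B')\prod_{i\notin I}G(x_i,x_i')\prod_{i\in I}d(\eta_i,x_i),\qquad \xi_t=\omega B_t+\sum_{i\in I}\eta_iB_{t_i}.$$
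Define $\xi'_t$ in the same way from $B'$, and let $\sigma_t^2=\operatorname{Var}\xi_t$. Then (9) is at most
$$\sum_I\lambda^{(2\delta-1)|I|}\,E_\eta\Big[\omega^4\iint_{[1/3,2/3]^2}\big|E[Fe^{i\xi_t-i\xi'_{t'}}]\big|\,dt\,dt'\Big], \tag{10}$$
where under $E_\eta$ the $\eta_i$ are i.i.d. with density $\nu$.

*Step 4: integration by parts.* We claim that
$$\big|E[Fe^{i\xi_t-i\xi'_{t'}}]\big|\le C^{|I|+1}(1+\sigma_t)^{-K-3}(1+\sigma_{t'})^{-K-3}. \tag{11}$$
If $\sigma_t\ge1$, let $\gamma=\xi_t/\sigma_t$. Write $B=\gamma e+B^\perp$, with $B^\perp$ independent of the standard normal variable $\gamma$ and $e(u)=\operatorname{Cov}(B_u,\gamma)$. Then $\|e\|_\infty\le1/2$. Integrate by parts $K+3$ times in $\gamma$, which gains the factor $\sigma_t^{-K-3}$. Do the same for $B'$ if $\sigma_{t'}\ge1$.

It remains to bound the derivatives of $F$ of total order $k\le2K+6$. In Leibniz's formula, at most $L^j(j+|I|+2)^k$ terms differentiate exactly $j$ distinct factors $G$. By (7) and (8), each such term is at most
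$$C^{|I|}\big(C\lambda^2(1+\varrho_*)\big)^j\Lambda(\varrho_*)^L.$$
Since $L\lambda^2\le1$, the derivative is at most $C^{|I|+1}(1+\varrho_*)^k\Lambda(\varrho_*)^L$. The Hermite polynomials produced by the Gaussian densities are handled by the Cauchy–Schwarz inequality. This proves (11).

*Step 5: the time integrals.* For $t,t'\in[1/3,2/3]$, we have $\operatorname{Var}(\xi_t-\xi_{t'})\ge\frac23\omega^2|t-t'|$. So the set of such $t$ with $\sigma_t\le u$ has diameter at most $6u^2/\omega^2$. Consequently
$$\omega^2\int_{1/3}^{2/3}(1+\sigma_t)^{-3}dt\le C .$$

The variable $\Gamma=3(B_{1/3}+B_{2/3})$ has variance $6$, and $\operatorname{Cov}(B_u,\Gamma)=\min\{3u,1,3(1-u)\}$. Put $e_i=\operatorname{Cov}(B_{t_i},\Gamma)\in[0,1]$ and $\Sigma=\sum_{i\in I}e_i\eta_i$. For every $t\in[1/3,2/3]$, we have $\operatorname{Cov}(\xi_t,\Gamma)=\omega+\Sigma$, so $\sigma_t\ge|\omega+\Sigma|/\sqrt6$. Hence (10) is at most
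$$C\sum_I(C\lambda^{2\delta-1})^{|I|}\,E_\eta(1+|\omega+\Sigma|)^{-K}. \tag{12}$$

*Step 6: summation.* The empty set contributes at most $C|\omega|^{-K}$. Let $|I|=k\ge1$. The event $|\Sigma|\le|\omega|/2$ contributes at most $C|\omega|^{-2\delta}$ to the expectation in (12).

Outside this event, $|e_i\eta_i|>|\omega|/(2k)$ for some $i$. On that range the density of $e_i\eta_i$ is at most $C(k/|\omega|)^{2\delta}$. Integrating first in this variable and summing over $i$ gives
$$E_\eta(1+|\omega+\Sigma|)^{-K}\le Ck^{2\delta+1}|\omega|^{-2\delta}.$$
Finally, since $L\lambda^{2\delta-1}\le1$,
$$\sum_{k\ge1}\binom Lk(C\lambda^{2\delta-1})^kk^{2\delta+1}\le CL\lambda^{2\delta-1}.$$
This proves (5). ∎

**Proof of Theorem 3.2.** For an integer $k$, the experiment $(kn,\Delta/k)$ contains the experiment $(n,\Delta)$. At the cost of a constant factor, we may therefore assume $\Delta\le c_0/9$.

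*Step 1: the hypotheses.* Fix a smooth $V_0$, constant on $[0,1]$, with $V_0'(x)=-\operatorname{sign}(x)$ for $|x|\ge2$. Put $M_0(s)=2+\|V_0'\|_{C^{s-1}}$.

Fix an integer $K\ge\max\{2\delta,1/\varepsilon\}$. Let $\varphi$ be the derivative of order $2K+1$ of a nonzero smooth function supported in $(0,1)$ and symmetric about $1/2$. Set
$$m=\lceil\max\{m_*,n^\varepsilon/\ell\}\rceil,\qquad a=c_1m^{-s},\qquad\varphi_k(x)=\varphi(mx-k).$$
For $\vartheta\in[-1,1]^m$, define
$$v=a\sum_{k=0}^{m-1}\vartheta_k\varphi_k,\qquad V=V_0+v-c(\vartheta),\qquad f_\vartheta=e^{2V},$$
where $c(\vartheta)$ normalizes $f_\vartheta$. For small $c_1$, all these densities belong to $\mathcal F_s(M)$.

Since $\varphi$ is antisymmetric about $1/2$, $c(\vartheta)$ is the same at all vertices $\vartheta\in\{-1,1\}^m$. At a vertex, the restriction of $f_\vartheta$ to $[k/m,(k+1)/m]$ thus depends only on $\vartheta_k$. Its two versions are at squared $L^2$ distance at least $ca^2/m$.

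Let $I_k(\vartheta)$ be the Fisher information of $Y=(Y_1,\dots,Y_n)$ for $\vartheta_k$. If $I_k\le1$ on the whole cube, integration along an edge shows that neighbouring vertices are at Hellinger distance at most one. Assouad's lemma [20, Theorem 2.12] then says that every estimator of the vertex has maximal expected Hamming loss at least $cm$. This gives $\mathcal R(n,\Delta)\ge ca^2$. It remains to bound $I_k$.

*Step 2: the score.* Let $\mathbb W$ be the law of Brownian motion started from Lebesgue measure, together with independent errors. By the formulas of Girsanov and Itô, the law $P$ of the model on a time interval $[0,t]$ satisfies
$$\frac{dP}{d\mathbb W}=\exp\Big(V(X_0)+V(X_t)-\int_0^t(q_0+q_v)(X_u)\,du\Big). \tag{13}$$
Here $q_0=\frac12(V_0''+V_0'^2)$ and $q_v=\frac12(v''+v'^2)$, and we used $V_0'v'=0$. Both functions are uniformly bounded. In particular, $dP/d\mathbb W\le Ce^{-|X_0|}$ when $t\le1$.

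Differentiating (13) with $t=T$ gives
$$I_k=a^2\operatorname{Var}\Big(E\Big[\varphi_k(X_0)+\varphi_k(X_T)-\int_0^T\big(\tfrac12\varphi_k''+v'\varphi_k'\big)(X_t)\,dt\ \Big|\ Y\Big]\Big). \tag{14}$$

Put
$$N_0=\big\lfloor\tfrac13(c_0/\Delta)^{1/2}\big\rfloor,\qquad\tau=N_0\Delta,\qquad L=3N_0,\qquad\lambda^2=3\tau .$$
Then $L\lambda^2\le c_0$, $\lambda\asymp\ell$ and $T/\tau^2\asymp n$. Cut the integral in (14) into pieces over $[j\tau,(j+1)\tau]$. Regard each piece as the middle third of the block $[(j-1)\tau,(j+2)\tau]$. The boundary terms, and the at most three pieces whose blocks are not contained in $[0,T]$, are bounded by $Cm^2$.

*Step 3: the nonlinear terms.* On the block $[0,3\tau]$, define
$$S=\frac12\int_\tau^{2\tau}\varphi_k''(X_t)\,dt,\qquad Q=\int_0^{3\tau}q_v(X_t)\,dt .$$
The corresponding piece of the integral in (14) is $Se^Q+D$, where
$$D=S(1-e^Q)+\int_\tau^{2\tau}(v'\varphi_k')(X_t)\,dt .$$
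The last integral has second moment at most $C\|v'\varphi_k'\|_2^2\le Ca^2m^3$.

We have $|Q|\le C$. Itô's formula for $v(X_t)$, with $|v|+|v'|\le Cam$, gives $EQ^4\le C(am)^4$. Also
$$S=\varphi_k(X_{2\tau})-\varphi_k(X_\tau)-\int_\tau^{2\tau}\varphi_k'(X_t)\,dX_t.$$
Using $P\le C\mathbb W$ and the Burkholder inequality under $\mathbb W$,
$$ES^4\le C+C\|\varphi_k'\|_2^4\iint_{\tau<t<t'<2\tau}(t'-t)^{-1/2}\,dt\,dt'\le Cm^2 .$$
Hence $ED^2\le Ca^2m^3$. By Lemma 5.1, the sum of the shifts of $D$ has variance at most $CT\tau^{-2}a^2m^3\le Cna^2m^3$.

*Step 4: the main term on one block.* Let $\mathcal G_0=\sigma(X_0,X_{3\tau})$, and let $\mathcal G$ be generated by $\mathcal G_0$ and $Y_1,\dots,Y_L$. Put $\zeta=E[Se^Q|\mathcal G]$ and $\bar\zeta=E[Se^Q|\mathcal G_0]$. We claim that
$$E\zeta^2\le C\big((m\lambda)^{-K}+L\lambda^{-1}m^{-2\delta-1}\big),\qquad E\bar\zeta^2\le C(m\lambda)^{-K}. \tag{15}$$

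Under $\mathbb W$, write $X_{\lambda^2t}=x+\lambda(tz+B_t)$ for $0\le t\le1$. Here $x$ has Lebesgue measure, $z$ is standard normal and $B$ is an independent bridge. Then $\mathcal G=\sigma(x,z,U)$, with $U$ as in Lemma 5.3 and $t_i=i/L$. Let $\mathbb E$ denote expectation over $z$, $B$ and the errors. Define
$$\Phi_y(B)=\exp\Big(-\lambda^2\int_0^1q_0\big(y+\lambda(tz+B_t)\big)dt\Big),$$
$$\Xi(x,y)=-\frac1{4\pi}\int\tilde\varphi_k(\xi)\,e^{i\xi x}\,\mathbb E[A(\lambda\xi)\Phi_y(B)\,|\,z,U]\,d\xi .$$
By (13), Bayes' formula and Fourier inversion of $\varphi_k''$,
$$\zeta=\frac{\Xi(x,x)}{\mathbb E[\Phi_xe^{-Q}\,|\,z,U]} .$$
The denominator is bounded below, so $E\zeta^2\le C\int e^{-|x|}\,\mathbb E|\Xi(x,x)|^2dx$. Sobolev's inequality on $[x,x+1]$ gives
$$e^{-|x|}|\Xi(x,x)|^2\le C\int\big(|\Xi(x,y)|^2+|\partial_y\Xi(x,y)|^2\big)e^{-|y|}\,dy .$$

All derivatives of $q_0$ are bounded. Thus $\Phi_y/C$ and $\partial_y\Phi_y/C$ satisfy the hypothesis of Lemma 5.3, uniformly in $y$ and $z$. Plancherel's identity in $x$, followed by (5), yields
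$$E\zeta^2\le C\int|\tilde\varphi_k(\xi)|^2\big(|\lambda\xi|^{-K}+L\lambda^{2\delta-1}|\lambda\xi|^{-2\delta}\big)\,d\xi .$$
Now $|\tilde\varphi_k(\xi)|=m^{-1}|\tilde\varphi(\xi/m)|$, and $\tilde\varphi(\xi)=O(|\xi|^{2K+1})$ at zero. This gives the first bound in (15). The same argument with no observations, that is, Lemma 5.3 with $L=0$, gives the second.

*Step 5: summing the blocks.* Divide the indices $j$ into three classes modulo $3$. Within a class, the blocks have disjoint interiors. For a given class, condition on the values of $X$ at all its block endpoints, in addition to $Y$. This can only increase the variance of the conditional expectation of that class's sum.

By the Markov property, the new conditional expectation is $\sum_j\zeta_j$, where the $\zeta_j$ are the shifts of $\zeta$. Given the endpoints, the $\zeta_j$ are independent with means $\bar\zeta_j$. So Lemma 5.1 and (15) give
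$$\operatorname{Var}\Big(\sum_j\zeta_j\Big)\le\frac T\tau E\zeta^2+C\frac T{\tau^2}E\bar\zeta^2\le C\Big(\frac n\ell\,m^{-2\delta-1}+n(m\ell)^{-K}\Big).$$

Combining this with Steps 2 and 3,
$$I_k\le Ca^2\Big(m^4+na^2m^3+\frac n\ell\,m^{-2\delta-1}+n(m\ell)^{-K}\Big).$$
We have $n\le n/\ell\le m^{2s+2\delta+1}$ and $(m\ell)^K\ge n$. Since $s\ge\delta+2$,
$$I_k\le Cc_1^2\big(1+m^{2\delta+4-2s}\big)\le Cc_1^2 .$$
For small $c_1$ this is at most one, and Step 1 gives $\mathcal R(n,\Delta)\ge cm^{-2s}$.

*Step 6: the term $1/T$.* Use the same construction with $m=1$ and $a=c_1T^{-1/2}$. By Itô's formula, the variable inside the conditional expectation in (14) is $2\varphi(X_0)+\int_0^T\varphi'(X_t)\,dW_t$. So $I_0\le Ca^2(1+T)\le1$ for small $c_1$, and Step 1 gives $\mathcal R(n,\Delta)\ge c/T$. ∎

**Proof of Propositions 4.1 and 4.2.** For $\Delta\ge n^{-\theta}$,
$$(m_*\ell)^{2s+2\delta+1}=n\ell^{2s+2\delta}\ge n^{1-\theta(s+\delta)/2}.$$
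So $m_*\ge n^\varepsilon/\ell$ for some $\varepsilon>0$, and Theorem 3.2 gives $\mathcal R\ge cm_*^{-2s}$. Moreover,
$$T=\ell^5m_*^{2s+2\delta+1}\ge m_*^{2s}(m_*\ell)^5\ge m_*^{2s}.$$
Theorem 3.1 with $2^J\asymp m_*$ therefore gives $\mathcal R\le Cm_*^{-2s}$. This proves Proposition 4.2, and hence the rate in Proposition 4.1.

By the Markov property, the ρ-mixing coefficient of $(Y_i)$ at lag $k\ge1$ is at most the norm of $P_{k\Delta}$ on centred functions. By (3), this norm is at most $e^{-ck\Delta}$. ∎

**Proof of Proposition 4.3.** The case $\theta<2/(s+2)$ is contained in Proposition 4.2. If $\Delta\le n^{-2/(s+2)}$, take $2^J\asymp1/\ell$ in Theorem 3.1. Since $\ell^{2s}\le1/T$ and $\ell^{-4}/n=1/T$, the risk is at most $C/T$. Theorem 3.2 gives the matching lower bound.

For the last assertion, $\Delta\le n^{-2/(s+2)}$ implies $1/T\ge n^{-2s/(2s+4)}$. For larger $\Delta$, both $1/\ell$ and $m_*$ are at most $n^{1/(2s+4)}$. In either case the claim follows from Theorem 3.2, applied with $\varepsilon/(2s)$ in place of $\varepsilon$. ∎
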